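\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\begin{frontmatter}

\title{Asymptotically Tight Bounds for Deterministic Greedy Algorithms for Monotone $k$-Submodular Cover with a Matroid Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For monotone $k$-submodular cover with a matroid constraint, the greedy algorithm of Li, Du, Liu, Zhou and Li guarantees a $\Theta(L)$ fraction of the threshold, where $L$ is the ratio of the smallest cost to the largest. We determine how far deterministic greedy algorithms can improve this dependence on $L$. Such an algorithm grows $p$ independent solutions, called runs, by an arbitrary rule. It never deletes an element, and it queries the utility and the matroid only within distance $d$ of a run. Fix a cost factor of at least $2$ and let $\lambda=\ln(1/L)$. With one run, the best fraction is $\Theta(L)$ for $d=1$ and $\Theta(\sqrt L)$ for every $d\ge2$. With a fixed number $p\ge2$ of runs, it is $\Theta((\ln\lambda/\lambda)^{1/(p-1)})$ for every $d$. For a fixed fraction of at most $1/32$, $\Theta(\ln\lambda/\ln\ln\lambda)$ runs are necessary and sufficient. Thus no constant number of runs removes the dependence on $L$, and binary search over a density threshold uses asymptotically more runs than are needed.

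\noindent\textbf{keywords:} $k$-submodular cover problem; matroid constraint; greedy algorithm; lower bound; bicriteria approximation.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A $k$-submodular function measures the utility of choosing elements of a ground set $V$ and giving each chosen element one of $k$ labels. Such a choice is a $k$-set $\mathbf x\in(k+1)^V$, and the chosen elements form its support. Given a monotone $k$-submodular function $g$, positive element costs $c$, a threshold $T>0$ and a matroid $(V,\mathcal I)$, the $k$-submodular cover problem with a matroid constraint ($k$SC-M) is
\[
\min\ c(\mathbf x)=\sum_{e\in\supp(\mathbf x)}c(e)
\qquad\text{s.t.}\qquad g(\mathbf x)\ge T,\quad \supp(\mathbf x)\in\mathcal I .
\]
An algorithm is a $(\beta,\rho)$-bicriteria approximation if, on every feasible instance, it returns $\mathbf s$ with $\supp(\mathbf s)\in\mathcal I$, $c(\mathbf s)\le\beta\cdot\opt$ and $g(\mathbf s)\ge\rho T$. We call $\beta$ the \emph{cost factor} and $\rho$ the \emph{coverage}.

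Li et al.~\cite{li} introduced this problem together with the Matroid Extended Greedy algorithm (MEG), which repeatedly adds the feasible element--label pair of largest gain per unit cost. For $L=c_{\min}/c_{\max}$ and $\epsilon\in(0,1)$, they proved the bicriteria ratio
\begin{equation}\label{eq:meg}
\left(\frac{L}{L+1}\Bigl(\ln\frac1\epsilon+\frac{1+L\epsilon}{L\epsilon}\Bigr),\ \frac{L}{L+1}(1-\epsilon)\right).
\end{equation}
The coverage vanishes linearly with $L$, because a cheap element can take the place of a far more valuable one in the matroid. One might try to repair this with a better selection rule, with lookahead, or with a few restarts. The following model allows all three.

\medskip
\noindent\textbf{Definition 1 (Greedy algorithm).}
A \emph{$(p,d)$-greedy algorithm} is a deterministic algorithm that is given $V,k,c,T$ and maintains $p$ $k$-sets, called \emph{runs}, all initially empty. It may repeat two operations in any order.
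\begin{itemize}
\item Query $g(\mathbf x)$ and the independence of $\supp(\mathbf x)$, where $\mathbf x$ differs from the current content of some run in at most $d$ elements.
\item Add an element--label pair to a run, keeping its support independent.
\end{itemize}
It outputs a $k$-set that some run holds or has held. Its time, memory and number of queries are unrestricted.

\medskip
MEG is $(1,1)$-greedy. Runs may be interleaved and may share information. Post-processing that makes no further queries, such as discarding elements, costs only one extra run.

\medskip
\noindent\textbf{Related work.}
The analysis of greedy submodular cover goes back to Wolsey~\cite{wolsey}. For monotone $k$-submodular maximization, greedy achieves $1/2$ without constraints~\cite{wz} and under a matroid constraint~\cite{sakaue}. Iwata et al.~\cite{ity} achieved $k/(2k-1)$ without constraints, and Chen~\cite{chen} recently proved a matching value-oracle bound for every $k\ge2$. That bound is a constant and does not involve the costs.

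The dependence on $L$ is not inherent for unrestricted algorithms. For $k=1$, it is removed by maximizing under a matroid and a knapsack constraint~\cite{cvz} and guessing the budget~\cite{ib}; see~\cite{hwz} for continuous methods for general $k$. The closest greedy technique is that of Badanidiyuru and Vondr\'ak~\cite{bv}, who select by gain among the elements whose density exceeds a guessed threshold. Feldman et al.~\cite{fhk} find this threshold by binary search. Both methods restart the greedy algorithm for each guess. We know of no earlier result showing that restarts are necessary.

Definition~1 is in the spirit of priority algorithms~\cite{bnr}, which have been studied for set cover~\cite{ab}, extended to several partial solutions~\cite{pbt}, and adapted to unconstrained submodular maximization~\cite{hb}. Those lower bounds concern other problems and other forms of access to the input.

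\medskip
\noindent\textbf{Our contributions.}
Let $\rho_{p,d}(\beta,L)$ be the supremum of the coverages that $(p,d)$-greedy algorithms guarantee with cost factor $\beta$ on instances with $c_{\min}/c_{\max}\ge L$. Write $\Gamma=1/L$. All results hold for every $k\ge1$, and asymptotic statements refer to $L\to0$.

First, we prove a lower bound for all $p$ and $d$ (Theorem~\ref{thm:lower}). For fixed $p\ge2$ and $\beta\ge1$, we match it by a $(p,1)$-greedy algorithm (Theorem~\ref{thm:fixed}), and obtain
\[
\rho_{p,d}(\beta,L)=\Theta\left(\Bigl(\frac{\ln\ln\Gamma}{\ln\Gamma}\Bigr)^{1/(p-1)}\right).
\]
A second run therefore improves the coverage of MEG exponentially, with the same order of query complexity.

Second, we find the number of runs that removes $L$ altogether. For fixed $\beta\ge1$ and $0<\rho\le1/32$, it is
\[
\Theta\left(\frac{\ln\ln\Gamma}{\ln\ln\ln\Gamma}\right).
\]
Binary search over the density threshold takes $\Theta(\ln\ln\Gamma)$ runs. Our algorithm (Theorem~\ref{thm:const}) does better by using unsuccessful guesses to accumulate a solution.

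Third, we settle the case of one run (Theorem~\ref{thm:one}). For fixed $\beta\ge2$ we have $\rho_{1,1}=\Theta(L)$, so MEG is optimal in its own class up to a constant factor. For every $d\ge2$ we have $\rho_{1,d}=\Theta(\sqrt L)$.

The lower bounds need no complexity assumption, but they apply only to the algorithms of Definition~1. In particular, they use the fact that the matroid is not known in advance.

\medskip
\noindent\textbf{Organization.}
Section~2 fixes notation and gives two exchange lemmas. Section~3 proves the main lower bound, and Section~4 gives the matching algorithms. Section~5 treats a single run, and Section~6 concludes.

\section{Preliminaries}

Let $n=|V|$. We regard a $k$-set $\mathbf x$ as a set of pairs $(e,\mathbf x(e))$ on distinct elements. We write $\mathbf 0$ for the empty $k$-set, $\preceq$ for inclusion, $\sqcup$ for the union of $k$-sets with disjoint supports, and $\mathbf x|_Y$ for the restriction of $\mathbf x$ to $Y\subseteq V$. For $e\notin\supp(\mathbf x)$, the \emph{gain} of $(e,i)$ on $\mathbf x$ is
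\[
\Delta_{(e,i)}g(\mathbf x)=g(\mathbf x\sqcup(e,i))-g(\mathbf x).
\]
Its \emph{density} is its gain divided by $c(e)$.

\textbf{Monotone $k$-submodularity.}
A function is monotone and $k$-submodular if and only if its gains are nonnegative and nonincreasing along $\preceq$~\cite{wz}. We assume $g(\mathbf 0)=0$ and scale $T$ to $1$. All instances are feasible, and $\mathbf o$ is a fixed optimal solution. We often use the following consequence of diminishing gains. If pairs are added one at a time, then any subset of them has, on its own, utility at least the sum of the gains they had when added.

\textbf{Addable elements.}
Loops of the matroid are deleted at the start. If $S=\supp(\mathbf s)$ is independent, an element $e\notin S$ with $S\cup\{e\}\in\mathcal I$ is \emph{addable} to $\mathbf s$, and so is each pair $(e,i)$. The elements that are not addable are exactly those spanned by $S$.

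\textbf{Large and small elements.}
For a target coverage $\rho$, an element $e$ is \emph{large} if $g((e,i))\ge\rho$ for some $i$, and \emph{small} otherwise. A pair on a small element is called small, and its gain is always less than $\rho$. If large elements exist, let $(e^*,i^*)$ be a cheapest pair of utility at least $\rho$. We call the instance \emph{regular} if all elements of $\supp(\mathbf o)$ are small. Otherwise $e^*$ exists and $c(e^*)\le\opt$.

The first lemma is the exchange argument of~\cite{wz,sakaue,li} with an added cost term.

\begin{lemma}\label{lem:exchange}
Let $\mathbf s^j=\mathbf s^{j-1}\sqcup(e^j,i^j)$ for $j\in[q]$, where $\supp(\mathbf s^q)\in\mathcal I$. Let $\supp(\mathbf x)$ and $\supp(\mathbf s^0)$ be disjoint, with independent union. Let $\theta,\sigma_1,\dots,\sigma_q\ge0$ and $\sigma_{q+1}=0$. Suppose that
\[
\Delta_{(e,\mathbf x(e))}g(\mathbf s^{j-1})\le\sigma_j+\theta c(e)
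\]
for every $j\in[q+1]$ and every $e\in\supp(\mathbf x)$ addable to $\mathbf s^{j-1}$. Then
\[
g(\mathbf x)\le g(\mathbf s^q)+\sum_{j=1}^q\sigma_j+\theta c(\mathbf x).
\]
\end{lemma}

\begin{proof}
Put $S_j=\supp(\mathbf s^j)$. We construct $\supp(\mathbf x)=X_0\supseteq\dots\supseteq X_q$ such that $X_j\cap S_j=\emptyset$, $S_j\cup X_j\in\mathcal I$ and $|X_{j-1}\setminus X_j|\le1$. If $e^j\in X_{j-1}$, delete $e^j$. Otherwise obtain $X_j$ by augmenting $S_j$ from the independent set $S_{j-1}\cup X_{j-1}$.

Let $\mathbf x^j=\mathbf s^j\sqcup\mathbf x|_{X_j}$. If step $j$ deletes nothing, then $g(\mathbf x^{j-1})\le g(\mathbf x^j)$. If it deletes $b$, then $b$ is addable to $\mathbf s^{j-1}$, and monotonicity and diminishing gains give
\[
g(\mathbf x^{j-1})-g(\mathbf x^j)\le\Delta_{(b,\mathbf x(b))}g(\mathbf s^{j-1})\le\sigma_j+\theta c(b).
\]
Every element of $X_q$ is addable to $\mathbf s^q$, so $g(\mathbf x^q)\le g(\mathbf s^q)+\theta c(X_q)$. Sum these inequalities and use $g(\mathbf x)\le g(\mathbf x^0)$.
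\end{proof}

The second lemma is a form of the multiple exchange property of Greene~\cite{greene}.

\begin{lemma}\label{lem:split}
Let $A_1,A_2$ be disjoint, with $A_1\cup A_2\in\mathcal I$. Every $O\in\mathcal I$ has a partition $O_1,O_2$ such that $O_j\cap A_j=\emptyset$ and $O_j\cup A_j\in\mathcal I$ for $j=1,2$.
\end{lemma}

\begin{proof}
Let $r$ be the rank function. Then $r_j(Y)=r(Y\cup A_j)-|A_j|$ is the rank function of a matroid on $V$ in which the elements of $A_j$ are loops. By the matroid partition theorem~\cite{ef}, $O$ splits into one independent set of each of these two matroids if $r_1(Y)+r_2(Y)\ge|Y|$ for all $Y\subseteq O$. Submodularity of $r$ gives
\[
r_1(Y)+r_2(Y)\ge r(Y\cup A_1\cup A_2)+r(Y)-|A_1|-|A_2|\ge|Y|. \qedhere
\]
\end{proof}

\section{A Lower Bound for Greedy Algorithms with $p$ Runs}

\subsection{The hard instances and their properties}

Fix $p,d\ge1$, $\beta\ge1$, $\rho\in(0,1]$ and a $(p,d)$-greedy algorithm. Put
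\begin{equation}\label{eq:par}
t=\lceil14p^2/\rho\rceil,\qquad R=\lceil20p^2\beta/\rho\rceil,\qquad J=2t^{p-1}.
\end{equation}
The elements lie on $J$ levels. On a higher level, fewer elements are needed to reach the threshold, but their total cost is greater. The adversary uses the utility to limit how many levels the algorithm can explore thoroughly. It uses the matroid to block the runs one at a time, each time keeping an interval of levels that has hardly been explored.

\textbf{Levels.}
For $\ell\in[J]$, let $m_\ell=2dR^{J+1-\ell}$. Level $\ell$ has $(p+1)m_1$ elements, each of \emph{weight} $1/m_\ell$ and cost $R^\ell/m_\ell$. Thus $c_{\max}/c_{\min}=R^{2(J-1)}$. We write $y(X)$ for the total weight of $X\subseteq V$. Any $d$ elements have total weight at most $1/R$.

\textbf{Utility.}
Suppose that some disjoint \emph{groups} are given, each contained in one level. Let $\ell(B)$ be the level of a group $B$, and let $F$ be the set of ungrouped elements. Define
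\[
G(X)=y(X\cap F)+\sum_B\frac{\min\{|X\cap B|,2d\}}{m_{\ell(B)}},
\qquad g(\mathbf x)=\min\{1,G(\supp(\mathbf x))\}.
\]
The function $G$ is monotone, submodular, additive across levels, and at most $y$. Hence $g$ is monotone and $k$-submodular.

The groups are formed while the algorithm works, and queries are answered according to the current groups. Each level has one \emph{open} group, initially empty.
\begin{itemize}
\item When an element is added to a run for the first time, it becomes \emph{touched} and joins the open group of its level.
\item An addition of an element to a run is \emph{charged} if the element joins or already lies in an open group, and the support $S$ of the run satisfied $G(S)<2$ before the addition.
\item After $d$ charged additions of its elements, a group is \emph{closed}, and an empty group is opened on the same level.
\end{itemize}
Once all elements of a set are touched, its $G$-value never changes.

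\begin{lemma}\label{lem:groups}
For any matroid, the following hold at the end of the execution.
\begin{enumerate}
\item[(a)] Every value reported to the algorithm agrees with the final function $g$.
\item[(b)] The set $W$ of touched elements satisfies $G(W)\le7p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $X$ be the support of a query. At that moment some run has a support $S$ with $|X\triangle S|\le d$.

\textbf{Case 1.} Suppose that $G(S)\ge2$. Now and at all later times, $G(X)\ge G(X\cap S)\ge2-1/R\ge1$. The answer is $1$ and remains correct.

\textbf{Case 2.} Suppose that $G(S)<2$. Each element of $S$ in a currently open group entered this run by a charged addition. So $S$ has fewer than $d$ elements in each open group. Elements that join groups later lie outside $S$. Consequently, no open or future group will ever contain more than $2d$ elements of $X$. The closed groups do not change, so $G(X)$ does not change.

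(b) By the same count, a charged addition increases the $G$-value of its run by the full weight of the element. The charged additions to one run therefore have total weight at most $3$. A closed group contributes at most twice the weight of its $d$ charged additions to $G(W)$. So the closed groups contribute at most $6p$. The open groups contribute at most $\sum_\ell2d/m_\ell\le1$.
\end{proof}

\textbf{Matroids.}
Let $M_0$ be the uniform matroid of rank $m_1$. We will choose sets $V=U_1\supseteq\dots\supseteq U_p$ and numbers $n_1,\dots,n_p\in\{m_1,\dots,m_J\}$. We obtain $M_i$ from $M_{i-1}$ by adding the constraint
\[
|X\cap U_i|\le n_i+d .
\]
Each $M_i$ is a laminar matroid. Let $E_i$ be the execution of the algorithm on $M_i$, with groups formed as above. By Lemma~\ref{lem:groups}(a), $E_i$ is the execution on a fixed instance.

At most $pm_1$ elements are touched in $E_i$, so every level retains at least $m_1$ untouched elements. Any $m_\ell$ untouched elements of level $\ell$ have utility $1$ and cost $R^\ell$. Thus the instance of $E_i$ is feasible, and
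\begin{equation}\label{eq:opt}
\opt\le R^\ell\qquad\text{whenever } m_\ell\le n_j\text{ for all } j\le i.
\end{equation}

\subsection{Proof of Main Result}

\begin{theorem}\label{thm:lower}
Let $k,p,d\ge1$, $\beta\ge1$ and $\rho\in(0,1]$. If
\[
\ln\frac1L\ \ge\ 4\left\lceil\frac{14p^2}{\rho}\right\rceil^{p-1}\ln\left\lceil\frac{20p^2\beta}{\rho}\right\rceil,
\]
then no $(p,d)$-greedy algorithm is a $(\beta,\rho)$-bicriteria approximation for monotone $k$SC-M with $c_{\min}/c_{\max}\ge L$. This holds even for laminar matroids and utilities that do not depend on the labels.
\end{theorem}

\begin{proof}
The hypothesis says that $R^{2J}\le1/L$, so the costs above are admissible. Suppose that the algorithm has the stated guarantee. Put $\xi=\rho/20$. By~\eqref{eq:par},
\[
\frac{7p^2}{t}\le10\xi,\qquad \max\left\{\frac1R,\frac{p^2}{R},\frac\beta R\right\}\le\xi .
\]

\textbf{1) The first $p-1$ constraints.}
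We construct intervals of levels $[J]=I_0\supseteq\dots\supseteq I_{p-1}$ and moments $\tau_0\le\dots\le\tau_{p-1}$, where $\tau_0$ is the start of the execution. For $i\in[p]$, let $U_i$ be the set of elements untouched at moment $\tau_{i-1}$ of $E_{i-1}$.

For $i=1,\dots,p-1$, consider the entire execution $E_{i-1}$. Divide $I_{i-1}$ into $t$ intervals of equal length. By Lemma~\ref{lem:groups}(b), the touched elements on the levels of one of them have $G$-value at most $7p/t$. Call this interval $I_i$, and set $n_i=m_{\min I_i}$. Let $\tau_i$ be the first moment of $E_{i-1}$ at which some run holds $n_i$ elements of $U_i$. If there is no such moment, let $\tau_i$ be the end of $E_{i-1}$.

Up to $\tau_i$, every query has at most $n_i+d$ elements in $U_i$. So $E_i$ coincides with $E_{i-1}$ up to $\tau_i$, including the groups formed. The same then holds for every later execution.

The set $U_i\setminus U_{i+1}$ consists of the elements first touched between $\tau_{i-1}$ and $\tau_i$. It has at most $pn_i$ members, so its members on levels below $I_i$ have total weight at most $p/R$. Its members on the levels of $I_i$ have $G$-value at most $7p/t$.

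The last interval has two levels, say $I_{p-1}=\{v,v+1\}$. Let $D$ be the set of elements of $V\setminus U_p$ on levels at most $v+1$. Since $v+1\le\max I_i$ for all $i$, we have, from $\tau_{p-1}$ onwards,
\begin{equation}\label{eq:old}
G(D)\le(p-1)\left(\frac{7p}{t}+\frac pR\right)\le11\xi .
\end{equation}

\textbf{2) The output of $E_{p-1}$.}
Let $X$ be the support of this output. By~\eqref{eq:opt}, $c(X)\le\beta R^v$. Above level $v$, a unit of weight costs at least $R^{v+1}$. Hence
\begin{equation}\label{eq:high}
\text{the elements of $X$ above level $v$ have total weight at most }\beta/R\le\xi .
\end{equation}
We have $G(X)\ge20\xi$. By~\eqref{eq:old} and~\eqref{eq:high}, the elements of $X\cap U_p$ on levels at most $v$ have total weight at least $8\xi\ge1/R$. Each of them weighs at most $1/m_v$, so
\[
|X\cap U_p|\ge m_v/R=m_{v+1}>d .
\]

In particular, elements are still touched after $\tau_{p-1}$. So at each $\tau_i$ with $1\le i\le p-1$, some run did reach $n_i$ elements of $U_i$. At that moment it held no element of $U_{i+1}$. In $M_i$ and all later matroids, it can receive at most $d$ further elements of $U_i$. It therefore never holds more than $d$ elements of $U_{i+1}$. As every $n_j$ exceeds $d$, these $p-1$ runs are distinct. None of them ever holds more than $d$ elements of $U_p$, so $X$ comes from the one remaining run.

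\textbf{3) The last constraint.}
Set $n_p=m_{v+1}$. The executions $E_p$ and $E_{p-1}$ coincide until the remaining run holds exactly $n_p$ elements of $U_p$. These elements form a set $Y\subseteq X$, and~\eqref{eq:high} gives
\[
y(Y)\le\xi+n_p/m_v\le2\xi .
\]
In $E_p$ this run receives at most $d$ further elements of $U_p$. So throughout $E_p$, the elements of $U_p$ in any one run have total weight at most $3\xi$.

Let $X'$ be the support of the output of $E_p$. By~\eqref{eq:opt}, $c(X')\le\beta R^{v+1}$, so its elements above level $v+1$ have total weight at most $\xi$. Its other elements lie in $D\cup U_p$. Therefore
\[
G(X')\le\xi+11\xi+3\xi<\rho,
\]
which contradicts the guarantee.
\end{proof}

\section{Matching Greedy Algorithms}

Both algorithms of this section have $d=1$. Each run makes $O(n^2)$ independence queries and $O(kn^2)$ value queries. The algorithms use only small elements to compute a result of utility at least $\rho$. On their last run they build and output the cheaper of this result and $(e^*,i^*)$, if the latter exists. It therefore suffices to bound the cost on regular instances. Put
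\[
\theta^*=\frac1{2\,\opt}.
\]

\subsection{A fixed number of runs}

A \emph{phase} with threshold $\theta\ge0$ extends a run by the rule of~\cite{bv}. Among the addable small pairs with positive gain and density at least $\theta$, it repeatedly adds one of largest gain. The phase \emph{succeeds} as soon as its total gain is at least $\rho$. It \emph{fails} if no such pair remains before then. In either case its total gain is less than $2\rho$. We will test many thresholds on the same run, in increasing order.

A \emph{bracket} is a triple $(\mathbf z,\theta^-,\theta^+)$ with $\theta^-,\theta^+>0$ such that
\[
\supp(\mathbf z)\in\mathcal I,\qquad g(\mathbf z)\ge\rho,\qquad c(\mathbf z)\le2\rho/\theta^-,
\]
and such that $\theta^+\ge\theta^*$ if the instance is regular. Its \emph{width} is $\theta^+/\theta^-$. On a regular instance,
\begin{equation}\label{eq:width}
c(\mathbf z)\le4\rho\,\frac{\theta^+}{\theta^-}\,\opt .
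\end{equation}

\begin{lemma}\label{lem:phase}
Consider a run that consists of at most $1/(8\rho)$ phases with nondecreasing thresholds.
\begin{enumerate}
\item[(a)] The pairs $\mathbf z$ added in a successful phase with threshold $\theta>0$ satisfy $g(\mathbf z)\ge\rho$ and $c(\mathbf z)\le2\rho/\theta$.
\item[(b)] If the instance is regular and a phase with threshold $\theta$ fails, then $\theta\ge\theta^*$.
\item[(c)] Suppose that the first phase has threshold $0$ and succeeds, with pairs $\mathbf z$ and last gain $\Delta$. Then $(\mathbf z,\Delta/c_{\max},\Delta/c_{\min})$ is a bracket of width at most $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the gains in the phase sum to a number in $[\rho,2\rho)$, and each is at least $\theta$ times the cost of its element.

For (b), let $\mathbf s$ be the run at the failure, so that $g(\mathbf s)\le1/4$. At every earlier step, an addable small pair had gain at most the chosen gain, or density at most $\theta$. At the failure, all addable small pairs have density at most $\theta$. Apply Lemma~\ref{lem:exchange} with $\mathbf x=\mathbf o$ and with the chosen gains as the $\sigma_j$. It gives $1\le2g(\mathbf s)+\theta\,\opt\le1/2+\theta\,\opt$.

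For (c), the chosen gains are nonincreasing. So each chosen pair has density at least $\Delta/c_{\max}$, and the argument for (a) applies. After the phase, each addable small pair has gain at most $\Delta$, and hence density at most $\Delta/c_{\min}$. On a regular instance, the argument for (b) gives $\Delta/c_{\min}\ge\theta^*$.
\end{proof}

\begin{algorithm}[ht]
\caption{Greedy with rising thresholds}\label{alg:fixed}
\begin{algorithmic}[1]
\REQUIRE $p\ge2$ and $\rho\le1/16$. Put $h=\lfloor1/(8\rho)\rfloor$.
\STATE On run $1$, perform a phase with threshold $0$. If it fails, output $(e^*,i^*)$ on a new run. Otherwise form the bracket of Lemma~\ref{lem:phase}(c).
\FOR{$j=1,\dots,p-1$}
\STATE Put $\theta_u=\theta^-(\theta^+/\theta^-)^{u/h}$ for $u=0,\dots,h$.
\STATE On run $j$, perform phases with thresholds $\theta_1,\dots,\theta_{h-1}$ until one fails. Let $u$ be its index, or $u=h$ if none fails.
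\STATE Set $(\theta^-,\theta^+)\leftarrow(\theta_{u-1},\theta_u)$. If $u>1$, replace $\mathbf z$ by the pairs added with threshold $\theta_{u-1}$.
\ENDFOR
\STATE On run $p$, output the cheaper of $\mathbf z$ and $(e^*,i^*)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fixed}
Let $p\ge2$, $0<\rho\le1/16$ and $h=\lfloor1/(8\rho)\rfloor$. Algorithm~\ref{alg:fixed} is $(p,1)$-greedy. For monotone $k$SC-M with $c_{\max}/c_{\min}\le\Gamma$, it has bicriteria ratio
\[
\left(\max\bigl\{1,\ 4\rho\,\Gamma^{1/h^{p-1}}\bigr\},\ \rho\right).
\]
\end{theorem}

\begin{proof}
If the initial phase fails, the instance is not regular by Lemma~\ref{lem:phase}(b), and $c(e^*)\le\opt$. Otherwise, each of the first $p-1$ runs has at most $h$ phases, with nondecreasing thresholds. By Lemma~\ref{lem:phase}, every iteration yields a bracket whose width is the $h$-th root of the previous width. Now apply~\eqref{eq:width}.
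\end{proof}

\begin{corollary}\label{cor:fixed}
Fix $p\ge2$ and $\beta\ge1$. For all sufficiently small $L$ and all $d\ge1$,
\[
\frac1{16}\left(\frac{\ln\ln\Gamma}{\ln\Gamma}\right)^{1/(p-1)}
\le\rho_{p,d}(\beta,L)\le
60p^2\left(\frac{\ln\ln\Gamma}{\ln\Gamma}\right)^{1/(p-1)} .
\]
\end{corollary}

\begin{proof}
Let $\lambda=\ln\Gamma$ and $\rho=\kappa(\ln\lambda/\lambda)^{1/(p-1)}$ for a constant $\kappa$. Then $\ln(1/\rho)=(1+o(1))\ln\lambda/(p-1)$. For $\kappa=1/16$,
\[
h^{p-1}\ln\frac1{4\rho}=(1+o(1))\frac{2^{p-1}}{p-1}\,\lambda\ge\lambda,
\]
so Theorem~\ref{thm:fixed} gives cost factor $1$. For $\kappa=60p^2$,
\[
4t^{p-1}\ln R=(4+o(1))\left(\frac{14}{60}\right)^{p-1}\frac{\lambda}{p-1}\le\lambda,
\]
so Theorem~\ref{thm:lower} applies.
\end{proof}

\subsection{Constant coverage with fewer runs than binary search}

For $\rho=1/16$, Algorithm~\ref{alg:fixed} is a binary search. To save runs, fix
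\[
\rho=1/32,\qquad\text{an integer }K\ge2,\qquad\eta=\rho/K .
\]
We test about $K$ thresholds on one run, collecting a gain of only about $\eta$ at each. An ordinary phase then retests the last successful threshold. If it succeeds, the width of the bracket falls to its $K$-th root. If it fails, the pairs collected at that threshold are known to be cheap, and we store them.

The stored pairs might block the optimum in the matroid. We therefore keep them in two parts and apply Lemma~\ref{lem:split}, an idea used for maximization by Buchbinder et al.~\cite{bfg}. Stored elements are replaced by the doubling rule familiar from streaming algorithms~\cite{ck}.

\textbf{The reserve.}
A \emph{reserve} consists of two $k$-sets $\mathbf a_1,\mathbf a_2$, its \emph{sides}, and positive weights $w$ on their elements. Their supports $A_1,A_2$ must be disjoint, the union $A=A_1\cup A_2$ must be independent, and
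\begin{equation}\label{eq:reserve}
g(\mathbf a_j|_Y)\ge w(Y)\qquad\text{for all }Y\subseteq A_j,\ j=1,2 .
\end{equation}
For $x>0$, let $H(x)=\{b\in A:2w(b)>x\}$.

An \emph{offer} to side $j$ is a list of small pairs $(e_1,i_1),\dots,(e_q,i_q)$ on distinct elements outside $A_j$, with weights $w_1,\dots,w_q>0$, such that for every $u\in[q]$:
\begin{itemize}
\item[(O1)] the gain of $(e_u,i_u)$ on $\mathbf a_j\sqcup(e_1,i_1)\sqcup\dots\sqcup(e_{u-1},i_{u-1})$ is at least $w_u$;
\item[(O2)] $e_u$ is not spanned by $\{e_1,\dots,e_{u-1}\}\cup H(w_u)$.
\end{itemize}

\begin{lemma}\label{lem:accept}
Using one run, an offer can be \emph{accepted}: its pairs join side $j$ with their weights, and old pairs of total weight at most $\frac12\sum_uw_u$ are discarded, so that the result is a reserve.
\end{lemma}

\begin{proof}
We first show that suitable discards exist. Insert $e_1,\dots,e_q$ into $A$ in order, with $H$ always referring to the old reserve. If $e_u$ is already present, its old weight is at most $w_u/2$ by (O2), and we discard its old pair. Otherwise, if $e_u$ creates a circuit, then by (O2) the circuit has another element outside $\{e_1,\dots,e_{u-1}\}\cup H(w_u)$. This is an old element of weight at most $w_u/2$, and discarding it restores independence.

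To find the discards, build the offer on a new run. Then scan the old pairs by nonincreasing weight, and add each one that is addable. This is the matroid greedy algorithm after contracting $\{e_1,\dots,e_q\}$, so it retains the largest possible old weight. Finally, \eqref{eq:reserve} is preserved by (O1) and diminishing gains.
\end{proof}

An offer to side $j$ is \emph{heavy} if it has one pair, $w_1$ equals the gain of this pair on $\mathbf a_j$, and $w_1\ge\eta$. Its density is $w_1/c(e_1)$. Three runs suffice to list all heavy offers. Two of them build $\mathbf a_1$ and $\mathbf a_2$ and reveal the gains. The third builds $\mathbf a_1\sqcup\mathbf a_2$ by nonincreasing weight and reveals the span of every $H(x)$.

\textbf{Sweeps.}
Let $0<\theta_1\le\dots\le\theta_{K-1}$. A \emph{sweep} on side $j$ builds $\mathbf a_j$ on a new run and then performs stages $u=1,\dots,K-1$. Stage $u$ repeatedly adds an option of highest score, where the options are of two kinds:
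\begin{itemize}
\item a \emph{new} option is an addable small pair of density at least $\theta_u$, and its score is its gain;
\item an \emph{old} option is an addable pair $(b,\mathbf a_{3-j}(b))$ with $b\in A_{3-j}$, and its score is $2w(b)$.
\end{itemize}
A pair may be an option of both kinds. The stage succeeds once the new options chosen in it have total gain at least $\eta$. It fails if no option remains before then, and the sweep stops at the first failure.

\begin{lemma}\label{lem:sweep}
Suppose that $g(\mathbf a_1),g(\mathbf a_2)<\rho$ and that every heavy offer has density less than $\theta_1$.
\begin{enumerate}
\item[(a)] The new options chosen in one stage, weighted by their gains, form an offer of total weight less than $2\eta$.
\item[(b)] If the instance is regular and the sweeps on both sides fail at thresholds at most $\theta$, then $\theta\ge\theta^*$.
\end{enumerate}
\end{lemma}

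\begin{proof}
(a) Suppose that a new option $(e,i)$ of gain $\Delta$ is chosen when the run has support $S$. The run contains $\mathbf a_j$ and all earlier choices, which gives (O1). No old option has score above $\Delta$, and $A_j\subseteq S$, so $S$ spans $H(\Delta)$. Since $S$ does not span $e$, (O2) follows.

Let $\Delta'\ge\Delta$ be the gain of $(e,i)$ on $\mathbf a_j$. Then $H(\Delta')\subseteq H(\Delta)$. If $\Delta\ge\eta$, the pair $(e,i)$ would thus be a heavy offer of density at least $\theta_1$. Hence $\Delta<\eta$, and the stage collects less than $2\eta$.

(b) Split $\supp(\mathbf o)$ into $O_1,O_2$ by Lemma~\ref{lem:split}. Consider the sweep on side $j$, and let $\mathbf s$ be its final $k$-set. Its new choices have total gain less than $2\eta K=2\rho$. Its old choices have total gain at most $g(\mathbf a_{3-j})<\rho$. Since $g(\mathbf a_j)<\rho$, we get $g(\mathbf s)<4\rho$. By~\eqref{eq:reserve}, the chosen scores sum to at most $2\rho+2w(A_{3-j})<4\rho$.

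At every step, an addable small pair has gain at most the chosen score, or density less than $\theta$. At the failure, all addable small pairs have density less than $\theta$. Lemma~\ref{lem:exchange}, with $\mathbf s^0=\mathbf a_j$ and $\mathbf x=\mathbf o|_{O_j}$, gives $g(\mathbf o|_{O_j})\le8\rho+\theta c(O_j)$. Therefore
\[
1\le g(\mathbf o|_{O_1})+g(\mathbf o|_{O_2})\le16\rho+\theta\,\opt=\tfrac12+\theta\,\opt . \qedhere
\]
\end{proof}

Let $Q$ be an offer with $w_u\ge\theta c(e_u)$ for all $u$. The procedure $\textsc{Test}(Q,\theta)$ performs one phase with threshold $\theta$ on a new run. If the phase succeeds, its pairs replace $\mathbf z$, and $\theta^-$ is set to $\theta$. If it fails, $Q$ is accepted.

\begin{algorithm}[ht]
\caption{Greedy with a reserve}\label{alg:const}
\begin{algorithmic}[1]
\STATE Execute line 1 of Algorithm~\ref{alg:fixed}, and start with an empty reserve.
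\WHILE{$\theta^+>2\theta^-$ and $g(\mathbf a_1),g(\mathbf a_2)<\rho$}
\STATE Find a heavy offer $Q$ of largest density $\delta$, with $\delta=0$ if there is none.
\IF{$\delta>\theta^-$}
\STATE Call $\textsc{Test}(Q,\delta)$. If $Q$ is accepted or $\theta^+\le2\theta^-$, end this iteration.
\ENDIF
\STATE Put $\theta_u=\theta^-(\theta^+/\theta^-)^{u/K}$ for $u=0,\dots,K$, and sweep on both sides.
\STATE Let $u_j$ be the stage that fails on side $j$, or $u_j=K$ if none fails. Choose $j$ maximizing $u_j$. Put $u=u_j$ and set $\theta^+\leftarrow\theta_u$.
\STATE If $u>1$, call $\textsc{Test}(Q',\theta_{u-1})$ for the offer $Q'$ of stage $u-1$ on side $j$.
\ENDWHILE
\STATE Take a side of utility at least $\rho$ if there is one, and $\mathbf z$ otherwise. On a new run, output the cheaper of this result and $(e^*,i^*)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:const}
Let $\Gamma$ be sufficiently large and $K=\lceil\sqrt{\ln\ln\Gamma}\,\rceil$. For monotone $k$SC-M with $c_{\max}/c_{\min}\le\Gamma$, Algorithm~\ref{alg:const} is a $(1,1/32)$-bicriteria approximation. It is $(p,1)$-greedy with $p=O(\ln\ln\Gamma/\ln\ln\ln\Gamma)$.
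\end{theorem}

\begin{proof}
Whenever the sweeps are reached, every heavy offer has density at most $\theta^-<\theta_1$. So Lemma~\ref{lem:sweep} applies. Together with Lemma~\ref{lem:phase}, it shows that $(\mathbf z,\theta^-,\theta^+)$ is always a bracket. Its width never increases.

We first count the runs. Each iteration uses $O(1)$ of them. An accepted offer has total weight at least $\eta$, so it increases $w(A)$ by at least $\eta/2$ by Lemma~\ref{lem:accept}. At the start of each iteration, \eqref{eq:reserve} gives $w(A)<2\rho=2K\eta$. Thus at most $4K$ iterations accept an offer. Every other iteration is the last one or reduces the width to at most its $K$-th root. The number of runs is therefore
\[
O\left(K+\frac{\ln\ln\Gamma}{\ln K}\right)=O\left(\frac{\ln\ln\Gamma}{\ln\ln\ln\Gamma}\right).
\]

The result has independent support and utility at least $\rho$. It remains to bound its cost on a regular instance.

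\textbf{Case 1.} The result is $\mathbf z$. Then the width is at most $2$, and~\eqref{eq:width} gives $c(\mathbf z)\le8\rho\,\opt\le\opt$.

\textbf{Case 2.} The result is a side of the reserve. An offer is accepted only after its test has failed. By Lemma~\ref{lem:phase}(b), every $b\in A$ thus satisfies $w(b)\ge\theta^*c(b)$. A heavy offer weighs less than $\rho$ because its element is small, and the offer of a stage weighs less than $2\eta\le\rho$. Hence $w(A)<3\rho$ at the end, and $c(A)\le3\rho/\theta^*=6\rho\,\opt\le\opt$.
\end{proof}

\begin{corollary}\label{cor:runs}
Fix $\beta\ge1$ and $0<\rho\le1/32$. For every $d\ge1$, the least $p$ for which some $(p,d)$-greedy algorithm is a $(\beta,\rho)$-bicriteria approximation for monotone $k$SC-M with $c_{\max}/c_{\min}\le\Gamma$ is $\Theta(\ln\ln\Gamma/\ln\ln\ln\Gamma)$. The lower bound holds for every fixed $\rho\in(0,1]$.
\end{corollary}

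\begin{proof}
The upper bound is Theorem~\ref{thm:const}. By Theorem~\ref{thm:lower}, any such algorithm satisfies $\ln\Gamma<4t^{p-1}\ln R$. Taking logarithms gives $\ln\ln\Gamma\le2p\ln p+O(p)$, so $p\ge(1/2-o(1))\ln\ln\Gamma/\ln\ln\ln\Gamma$.
\end{proof}

\section{Greedy Algorithms with a Single Run}

For $p=1$, Theorem~\ref{thm:lower} already shows that the coverage is polynomially small in $L$. We now determine the exponent. This is the only case in which lookahead changes the order of the coverage.

\begin{theorem}\label{thm:one}
For monotone $k$SC-M, the following hold.
\begin{enumerate}
\item[(a)] If $\beta\ge2$, then $\dfrac{L}{2(1+L)}\le\rho_{1,1}(\beta,L)\le2\beta L$.
\item[(b)] If $d\ge2$ and $2\le\beta\le2/L$, then $\sqrt{\beta L/50}\le\rho_{1,d}(\beta,L)\le2\sqrt{\beta L}$.
\end{enumerate}
The upper bounds hold even for additive utilities and uniform matroids.
\end{theorem}

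\begin{proof}
\textbf{1) Part (a).}
For $\epsilon=1/2$, the cost factor in~\eqref{eq:meg} is $(2+L+L\ln2)/(1+L)\le2$. This gives the first inequality.

Suppose that coverage $\rho\le1$ is achievable, and put $N=\lfloor1/\rho\rfloor+1\le2/\rho$. Take $N$ elements of cost $1$ and utility $1/N$, and one element of cost $\Gamma$ and utility $1$. The utility is additive and ignores labels. The matroid is either free or uniform of rank $1$. Both instances are feasible, and the algorithm makes the same first choice in both. Since $1/N<\rho$, the rank-one instance forces it to choose the expensive element. On the free matroid $\opt\le N$, so $\Gamma\le\beta N\le2\beta/\rho$.

\textbf{2) The upper bound in (b).}
Take $N$ elements of cost $1$ and utility $1/N$, and $m$ elements of cost $\Gamma$ and utility $1/m$, again with an additive utility. The matroid is either free or uniform of rank $m+d$. Both instances are feasible. The two executions coincide while the run has at most $m$ elements.

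On the free matroid $\opt\le N$, so the output contains at most $\beta LN$ expensive elements. Let $Y$ consist of its first $m$ elements, or of all its elements if there are fewer. The utility of $Y$ is at most $m/N+\beta LN/m$. Either $Y$ is the whole output, or the run on the second instance passes through $Y$ and receives at most $d$ more elements. In both cases,
\[
\rho\le\frac mN+\frac{\beta LN}{m}+\frac{d}{\min\{m,N\}} .
\]
Let $m,N\to\infty$ with $m/N\to\sqrt{\beta L}$.

\textbf{3) The lower bound in (b).}
Choose $\gamma\in[0,1/2]$ with $\beta=2\Gamma^{1-2\gamma}$, and put $\rho=L^\gamma/5=\sqrt{\beta L/50}$. If $e^*$ exists, the algorithm keeps room for it by working in the matroid with $e^*$ contracted. This requires only $d=2$. If $e^*$ does not exist, it works in the original matroid, and we set $c(e^*)=\infty$.

While $g(\mathbf s)<\rho$, the algorithm selects an addable small pair $(e,i)$ of positive gain that maximizes
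\[
\Delta_{(e,i)}g(\mathbf s)\,/\,c(e)^\gamma .
\]
If there is no such pair, or if $c(\mathbf s)+c(e)>c(e^*)$, it adds $(e^*,i^*)$ and stops. Otherwise it adds $(e,i)$. If the instance is not regular, the output has utility at least $\rho$ and cost at most $2c(e^*)\le\beta\,\opt$.

Now let the instance be regular. Deleting at most one element of $\mathbf o$ gives a $k$-set $\mathbf x$ whose support is independent in the working matroid, with $g(\mathbf x)\ge1-\rho\ge4/5$. When a pair $(e,i)$ of gain $\Delta$ is selected, every addable small pair has gain at most $\Gamma^\gamma\Delta$ and density at most $\Gamma^{1-\gamma}\Delta/c(e)$.

Consider a moment with $g(\mathbf s)<\rho$. Let $\theta$ be the largest density of an addable small pair, or $0$ if there is none. Lemma~\ref{lem:exchange} gives
\[
\tfrac45\le(1+\Gamma^\gamma)g(\mathbf s)+\theta\,\opt\le\tfrac25+\theta\,\opt .
\]
So a pair of positive gain exists, and the selected pair satisfies $c(e)\le\frac52\Gamma^{1-\gamma}\Delta\,\opt$. The gains selected so far, including the current one, sum to less than $2\rho$. Hence
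\[
c(\mathbf s)+c(e)\le5\rho\,\Gamma^{1-\gamma}\opt=\tfrac\beta2\,\opt .
\]
If $e^*$ is added, then $c(e^*)<c(\mathbf s)+c(e)$. In every case the output costs at most $\beta\,\opt$.
\end{proof}

\section{Conclusions}

We have determined, up to constant factors, how the coverage of deterministic greedy algorithms for monotone $k$SC-M depends on $L$ at a fixed cost factor. The linear dependence of MEG is optimal for one run with one-element lookahead. Further lookahead improves it to $\sqrt L$, further runs make it polylogarithmic, and $\Theta(\ln\ln\Gamma/\ln\ln\ln\Gamma)$ runs are needed and suffice for a small constant coverage.

Three questions remain. First, the adversary of Section~3 simulates the algorithm, so it gives no bound for randomized algorithms with several runs. Second, we do not know the optimal trade-off when the whole matroid is given and only the utility is queried locally. Third, we have not optimized the constant $1/32$, and we do not know whether the same order of runs suffices for coverage close to $1/2$.

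\end{document}
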